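\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\hM}{\widehat{M}}

\title{Low-Rank Bounded-Distortion Metric Learning\\ and the Optimality of Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-metric learning seeks a Mahalanobis matrix of rank $q$ that keeps similar points close and separates $m$ dissimilar pairs. In the bounded-distortion version of Liao et al., the nonzero eigenvalues must also lie within a factor $K$ of each other. Their rounding guarantee loses a factor of order $m^2$ in the margin and does not preserve this constraint. We determine how well the problem can be approximated in polynomial time. Let $\rho$ be the factor lost by a Gaussian random projection, which is of order $m^{2/q}$ for small $q$ and about $1+2\sqrt{\ln m/q}$ for large $q$. We give an algorithm that meets the distortion constraint exactly and has ratio $\min\{O(\rho),\rho^{O(1)}\}$, uniformly in $K$. We then prove that ratio $\rho^{1-\delta}$ is NP-hard under randomized reductions, for every $\delta>0$ and $q=m^{o(1)}$, even if the output may have any distortion. Thus Gaussian rounding cannot be improved, even in its leading constant. As a consequence, no efficient algorithm for linear dimension reduction beats the Johnson--Lindenstrauss dimension $4\epsilon^{-2}\ln m$, even on vectors that have an almost perfect embedding. Finally, if the rank must equal $q$ and $q\gg\ln m$, the approximation threshold is exactly $2$ for every finite $K$.
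\end{abstract}

\section{Introduction}

A learned Mahalanobis metric is often required to have low rank, so that it also reduces the dimension of the data. Liao et al.~\cite{liao} proposed to control overfitting by bounding the distortion of the metric, which is the condition number of its matrix. They called this bounded-distortion metric learning (BDML). At full rank it is a semidefinite program (SDP). At rank $q$ they write $M=Q^\top\Lambda Q$, alternate between $\Lambda$ and $Q$, and obtain $Q$ by Gaussian rounding.

Their guarantee \cite[Theorem 2]{liao} covers one step with $\Lambda$ fixed. With $m$ constraints it retains a fraction of order $m^{-2}$ of the margin, its error bound for $QQ^\top=I$ grows with the dimension, and it does not apply to triplets. Since the distortion bound rests on $QQ^\top=I$, the output need not have bounded distortion.

This raises two questions. The first is whether the distortion constraint can be kept exactly, and at what cost. The second concerns low-rank metric learning in general. The standard guarantees end with a random projection that ignores the data. Can an efficient algorithm do better by learning the projection?

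We answer both. Two rounding procedures produce exactly orthogonal projections and attain the rates of random projection for every distortion bound $K$. One of them also handles triplets. Our main result, Theorem~\ref{thm:hard}, shows that no efficient algorithm does better than random projection in the worst case, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds down to the leading constant, and on instances that have a perfect solution with $K=1$. Table~\ref{tbl} summarizes the bounds.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
\hline
Regime & Output rank & Achievable ratio & NP-hard ratio\\ \hline\hline
$q\ll\ln m$ & $=q$ or $\le q$ & $O(m^{2/q})$ & $m^{(2-\delta)/q}$\\ \hline
$q\gg\ln m$ & $\le q$ & $1+O(\sqrt{\ln m/q})$ & $1+(2-\delta)\sqrt{\ln m/q}$\\ \hline
$q\gg\ln m$ & $=q$ & $2+\delta$ & $2-\delta$\\ \hline
\end{tabular}
\caption{Approximability of low-rank BDML for any finite $K\ge1$ and any fixed $\delta>0$. Hardness is under randomized reductions, for $q=m^{o(1)}$.}
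\label{tbl}
\end{table}

\section{Related Work}

Metric learning from pairs and triplets is commonly posed as an SDP~\cite{xing,lmnn}, and a rank constraint makes it nonconvex. For rank one, Luo et al.~\cite{luo} proved that Gaussian rounding has ratio $O(m^2)$ and that this is tight for the relaxation. So, Ye and Zhang~\cite{syz} obtained the rates $m^{2/q}$ and $1+O(\sqrt{\ln m/q})$ for rank $q$, with no constraint on the spectrum. Exact orthogonality has been achieved with $O(\sqrt m)$ extra dimensions~\cite{fair}, and for a single quadratic objective~\cite{cwp}. Data-dependent linear embeddings are computed in \cite{ghi,numax}, and \cite{hu} gives optimality certificates for low-rank metric updates.

The known lower bounds are of two kinds. The Johnson--Lindenstrauss lemma~\cite{jl} is optimal for linear maps~\cite{ln}, and its constant $4$ is optimal for data-oblivious maps~\cite{bgk}; see \cite{jain} for the sharp order in all ranges. These results say that a good embedding may not exist, or cannot be chosen obliviously. They do not address finding one when it exists. On the computational side, Karnin et al.~\cite{fhp} excluded an approximation scheme for the furthest hyperplane problem, which is our rank-one case. Hardness is also known for embedding general metrics in a fixed dimension~\cite{ms} and for low-rank matrix completion~\cite{ch}. We know of no earlier hardness result that matches the ratios of \cite{luo,syz}.

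Our proofs borrow several tools. The encoding of Smooth Label Cover as a subspace, and the decoding in Lemma~\ref{lem:decode}, follow Guruswami et al.~\cite{grsw} and Bri\"et, Regev and Saket~\cite{brs}. Random test vectors are used against all linear maps at once, as in \cite{ln}. The formula for the mean of a random projector, which Alg.~\ref{alg:two} inverts, appears in \cite{dllm,dr}. The new step in the reduction is a test on a product of spheres, analyzed at probabilities close to $1/m$.

\section{Low-Rank Bounded-Distortion Metric Learning}\label{sec:model}

We first fix notation. We write $A\bullet B=\Tr(A^\top B)$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. For a nonzero positive semidefinite (PSD) matrix $M$, the distortion $\kappa(M)$ is the ratio of its largest and smallest \emph{nonzero} eigenvalues. A projector is always orthogonal, and a Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive constants. In the algorithms we ignore the arbitrarily small error of solving an SDP. All proofs are in the appendix.

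\subsection{Pair and Triplet Constraints}

Let $G\succeq0$ be the average of $(x-x')(x-x')^\top$ over the similar pairs. Let $v_1,\dots,v_m\in\R^d$, $m\ge2$, be the differences of the dissimilar pairs. We allow arbitrary lists of pairs. Given $\mu,R>0$ and $K\ge1$, the pseudo-metric problem of \cite[Section 5]{liao}, optimized jointly over $Q$ and $\Lambda$, is
\begin{align}\label{eq:p}
\min_{M\succeq0}\quad & G\bullet M\nonumber\\
s.t.\quad & v_i^\top Mv_i\ge\mu,\qquad i=1,\dots,m,\\
&\Tr(M)\le R,\qquad \mathrm{rank}(M)=q,\qquad\kappa(M)\le K.\nonumber
\end{align}
For $K=1$ the matrix $M$ must be a multiple of a projector.

\begin{definition}
Suppose \eqref{eq:p} is feasible, with value $\mathrm{OPT}$. An \emph{$\omega$-approximate solution} is a PSD matrix $\hM$ of rank at most $q$ with
\[
\kappa(\hM)\le K,\qquad \Tr(\hM)\le R,\qquad G\bullet\hM\le\mathrm{OPT},\qquad \min_i v_i^\top\hM v_i\ge\mu/\omega .
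\]
\end{definition}

Only the margin is relaxed. Multiplying by $\omega$ restores it and moves the loss to the objective and the trace.

In the triplet version, $v_i$ and $v_i'$ are the differences from a point to an impostor and to a target neighbor. For $\epsilon\ge0$, the \emph{$\epsilon$-robust triplet problem} replaces the margin constraints of \eqref{eq:p} by
\begin{equation}\label{eq:t}
(1-\epsilon)\,v_i^\top Mv_i-(1+\epsilon)\,v_i'^\top Mv_i'\ge\mu,\qquad i=1,\dots,m.
\end{equation}
The case $\epsilon=0$ is the triplet problem of \cite{liao}.

\subsection{The Ratio of Random Projection}\label{sec:rho}

Let $h(\gamma)=(\gamma-1-\ln\gamma)/2$, and let $\gamma_-<1<\gamma_+$ be the roots of $q\,h(\gamma)=\ln m$. Define
\[
\rho=1/\gamma_-,\qquad \Delta=\gamma_+/\gamma_-,\qquad \epsilon_0=\sqrt{\ln m/q}.
\]
From $\rho=m^{2/q}e^{1-\gamma_-}$ and $h(e^{-x})\le x^2/4$ for $x\ge0$, we get
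\begin{equation}\label{eq:rho}
\max\{m^{2/q},e^{2\epsilon_0}\}\le\rho\le e\,m^{2/q}.
\end{equation}
Also $\ln\gamma_\pm=\pm(2+o(1))\epsilon_0$ as $\epsilon_0\to0$. Since $h(e^x)$ is convex and vanishes at $x=0$,
\begin{equation}\label{eq:convex}
q\,h(\gamma_\pm^s)\le s\ln m\quad(0\le s\le1),\qquad q\,h(\gamma_\pm^s)\ge s\ln m\quad(s\ge1).
\end{equation}

These quantities describe plain Gaussian rounding~\cite{syz}, which replaces $M$ by $M^{1/2}\Gamma\Gamma^\top M^{1/2}/q$ for a $d\times q$ Gaussian matrix $\Gamma$. By the Chernoff bound and \eqref{eq:convex}, all $m$ squared lengths change by factors in $[\gamma_-^{1+\delta},\gamma_+^{1+\delta}]$, except with probability $2m^{-\delta}$. By Markov's inequality, the objective grows by at most $\rho^\delta$ with probability at least $1-\rho^{-\delta}$. Hence, for $q=m^{o(1)}$ and without the distortion and trace constraints, repeated Gaussian rounding has ratio $\rho^{1+o(1)}$.

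\subsection{A Semidefinite Relaxation}

We replace the rank and distortion constraints by
\begin{equation}\label{eq:relax}
P\preceq M\preceq KP,\qquad 0\preceq P\preceq\frac{\Tr(P)}{q}\,I,
\end{equation}
where $P$ is a new variable. Let $(M,P)$ be a nonzero solution. The two matrices have the same range, of dimension at least $q$, and the rounding takes place inside this range. There we set
\[
P_0=qP/\Tr(P),\qquad A=M^{1/2}P_0^{-1/2}.
\]
Thus $0\prec P_0\preceq I$, $\Tr(P_0)=q$ and $M=AP_0A^\top$.

\begin{proposition}\label{pro:relax}
Every PSD matrix $M$ of rank $q$ with $\kappa(M)\le K$ satisfies \eqref{eq:relax} for some $P$. For every nonzero solution of \eqref{eq:relax} and every nonzero projector $\Pi$ inside its range, $A\Pi A^\top$ has the same rank as $\Pi$ and distortion at most $K$.
\end{proposition}

It therefore suffices to round $P_0$ to a projector, a task that does not involve $K$.

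\section{Rounding with Exact Orthogonality}\label{sec:round}

\subsection{Small Rank}

Orthonormalizing a Gaussian frame can inflate directions in which the objective is large. Alg.~\ref{alg:one} avoids this by starting from the cheapest orthonormal frame and perturbing it. If $G\bullet M=0$, then $G$ vanishes on the range of $M$, and its term in step 1 is omitted.

\begin{algorithm}[h]
\caption{: Anchored Rounding}\label{alg:one}
\begin{algorithmic}[1]
\STATE Set $B=A^\top\big(G/(G\bullet M)+I/\Tr(M)\big)A$.
\STATE Let the columns of $U$ be orthonormal eigenvectors for the $q$ smallest eigenvalues of $B$.
\STATE Draw a Gaussian matrix $\Gamma$ with $q$ columns, and set $Z=U+P_0^{1/2}\Gamma/(8\sqrt q)$.
\STATE Return $\hM=A\Pi A^\top/48$, where $\Pi$ projects onto the column space of $Z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
With probability at least $1/3$, the output of Alg.~\ref{alg:one} has rank $q$ and satisfies $\kappa(\hM)\le K$, $\Tr(\hM)\le\Tr(M)$, $G\bullet\hM\le G\bullet M$ and
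\[
v_i^\top\hM v_i\ge c\,m^{-2/q}\,v_i^\top Mv_i\qquad\text{for all }i,
\]
where $c>0$ is universal.
\end{theorem}

\subsection{Large Rank}

A ratio close to one requires an almost unbiased projector. Orthonormalization shrinks the directions of large variance, so Alg.~\ref{alg:two} enlarges them in advance.

\begin{algorithm}[h]
\caption{: Calibrated Rounding}\label{alg:two}
\begin{algorithmic}[1]
\STATE Given $\eta\in(0,1/2]$ and $q\ge2$, set $r=\lfloor(1-\eta)q\rfloor$, $P_1=(r/q)P_0$ and $S=P_1(I-P_1)^{-1}$.
\STATE Draw a Gaussian matrix $\Gamma$ with $r$ columns, and set $Z=S^{1/2}\Gamma/\sqrt r$.
\STATE Return $\hM=(q/r)A\Pi A^\top$, where $\Pi$ projects onto the column space of $Z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
The output of Alg.~\ref{alg:two} almost surely has rank $r$ and $\kappa(\hM)\le K$. For every PSD matrix $B$ and $\epsilon\in(0,1)$,
\[
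\Pr\big(|B\bullet\hM-B\bullet M|>\epsilon\,B\bullet M\big)\le Ce^{-c\epsilon^2q},
\]
where $c,C$ depend only on $\eta$.
\end{theorem}

\begin{corollary}\label{cor:alg}
There is a universal $C$ such that the following can be done in randomized polynomial time, for all $d,q,m,K$.
\begin{enumerate}
\item[(a)] For a feasible instance of \eqref{eq:p}, find an $\omega$-approximate solution with
\[
\omega=\big(1+C\min\{1,\epsilon_0\}\big)\,m^{2/q}\le\min\{(C+1)\rho,\ \rho^{C+1}\}.
\]
\item[(b)] If $q\ge C\epsilon^{-2}\ln m$ and the $\epsilon$-robust triplet problem is feasible with value $\mathrm{OPT}_\epsilon$, find $\hM$ of rank at most $q$ that satisfies \eqref{eq:t} with $\epsilon=0$ and has $\kappa(\hM)\le K$, $\Tr(\hM)\le(1+\epsilon)R$ and $G\bullet\hM\le(1+\epsilon)\mathrm{OPT}_\epsilon$.
\end{enumerate}
\end{corollary}

\section{Optimality of Random Projection}\label{sec:hard}

\subsection{The Hardness Theorem}

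In this section $q=q(m)$ is any polynomial-time computable function with $1\le q\le m^{o(1)}$. We call a task \emph{hard} if a randomized polynomial-time algorithm for it would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1)$. Given $v_1,\dots,v_m$ and $R$, it is hard to distinguish the following cases.
\begin{itemize}
\item \textsc{Yes}: some multiple $M$ of a rank-$q$ projector has $\Tr(M)=R$ and $v_i^\top Mv_i\ge1$ for all $i$.
\item \textsc{No}: every PSD matrix $M$ with rank at most $q$ and $\Tr(M)\le R$ has $\min_iv_i^\top Mv_i<\rho^{-(1-\delta)}$.
\end{itemize}
If $q\ge\delta\ln m$, this remains true with the following additions. In the \textsc{Yes} case, $v_i^\top Mv_i=1$ for all $i$, and the rank of the projector may be prescribed as either $q$ or $\lceil\delta q\rceil$. In the \textsc{No} case, no PSD matrix of rank at most $q$ has all its values $v_i^\top Mv_i$ in an interval $[s,s\Delta^{1-\delta}]$ with $s>0$.
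\end{theorem}

For a linear map $T$ and nonzero vectors $y_i$, the distortion of $T$ on these vectors is the ratio of the largest and smallest values of $|Ty_i|^2/|y_i|^2$.

\begin{corollary}\label{cor:hard}
For every fixed $\delta\in(0,1)$, each of the following tasks is hard.
\begin{enumerate}
\item[(a)] Find a $\rho^{1-\delta}$-approximate solution of \eqref{eq:p}, for any $K\ge1$. This holds even if $G=I$ and the output is exempt from the distortion constraint.
\item[(b)] For $q\ge\ln m$, given $m^2$ triplets, find a PSD matrix of rank at most $q$ with $v^\top Mv>v'^\top Mv'$ on all of them. This holds even if a rank-$q$ projector achieves $v^\top Mv\ge(1+\epsilon_0)v'^\top Mv'>0$ on all of them.
\item[(c)] For $q\ge\delta\ln m$, given $m$ vectors, find a linear map into $\R^q$ with distortion at most $\Delta^{1-\delta}$ on them. This holds even if a linear map into $\R^{\lceil\delta q\rceil}$ has distortion at most $1+1/m$.
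\end{enumerate}
\end{corollary}

\begin{remark}
By (a) and Sect.~\ref{sec:rho}, the threshold without distortion and trace constraints is $\rho^{1\pm o(1)}$. For $q=1$, (a) says that the furthest hyperplane margin $\max_{|x|=1}\min_i|x^\top v_i|$ is hard to approximate within $m^{1-\delta}$, while \cite{luo} achieves $O(m)$.

Part (b) shows that the relative margin of order $\sqrt{\ln m/q}$ assumed in Corollary~\ref{cor:alg}(b) is necessary.

In (c), a Gaussian matrix achieves $\Delta^{1+o(1)}$ without reading the input. For accuracy $1\pm\epsilon$ with $\epsilon\to0$, it uses $(4+o(1))\epsilon^{-2}\ln m$ dimensions. So no efficient algorithm improves the constant $4$, even under the promise in (c).
\end{remark}

\subsection{The Reduction}\label{sec:reduction}

A Label Cover instance consists of a regular graph $(V,\mathcal E)$ and maps $\pi_{e,u}:[L]\to[L']$, one for each edge $e$ and endpoint $u$. A labeling $\ell:V\to[L]$ satisfies $e=\{u,u'\}$ if $\pi_{e,u}(\ell(u))=\pi_{e,u'}(\ell(u'))$. We use the following theorem of \cite{grsw}, in the form stated in \cite{brs}.

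\begin{lemma}[Smooth Label Cover]\label{lem:lc}
For all $\zeta,\sigma>0$ there are integers $L,L'$ depending on $(\zeta,\sigma)$, and $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. This holds for instances with three properties:
\begin{itemize}
\item for each $u$ and $i\ne i'$, at most a $\sigma$ fraction of the edges $e$ at $u$ have $\pi_{e,u}(i)=\pi_{e,u}(i')$;
\item $|\pi_{e,u}^{-1}(j)|\le t$ for all $e,u,j$;
\item any $\theta$ fraction of the vertices induces at least a $\theta^2/2$ fraction of the edges.
\end{itemize}
\end{lemma}

We call instances of the second kind \emph{unsatisfiable}. Let $\mathcal H\subseteq\R^{V\times[L]}$ be the subspace defined by
\begin{equation}\label{eq:H}
\sum_{i\in\pi_{e,u}^{-1}(j)}x_{u,i}=\sum_{i\in\pi_{e,u'}^{-1}(j)}x_{u',i}\qquad\text{for all }e=\{u,u'\},\ j\in[L'].
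\end{equation}
We replace each coordinate by a block of $r$ coordinates, so the data space is $\R^{V\times[L]}\otimes\R^r$. Let $J$ be the projector onto $\mathcal H\otimes\R^r$, and let $\iota_u$ embed $\R^{Lr}$ as the $L$ blocks of vertex $u$.

For $g=(g_1,\dots,g_L)\sim\mathcal N(0,I_{Lr}/r)$, define two tests
\[
a(g)=\Big(\frac{g_1}{|g_1|},\dots,\frac{g_L}{|g_L|}\Big),\qquad \tilde a(g)=\frac{g}{\min_i|g_i|}.
\]
The first is used for large rank and the second for small rank. Take $m\ge|V|^{8/\delta}$, and let $\mathcal A$ consist of $\lfloor(m-1)/|V|\rfloor$ independent copies of the chosen test. The output is
\begin{equation}\label{eq:instance}
\{v_1,\dots,v_m\}=\{J\iota_ua:\ u\in V,\ a\in\mathcal A\},\qquad R=r|V|,
\end{equation}
with repetitions to bring the number of vectors to $m$.

If $\ell$ satisfies every edge, its indicator vector $x$ lies in $\mathcal H$. Then $M^\star=xx^\top\otimes I_r$ is $|V|$ times a rank-$r$ projector and has trace $R$. Its value at $J\iota_ua$ is $|a_{\ell(u)}|^2$. This equals $1$ for the first test and is at least $1$ for the second, which proves the \textsc{Yes} case.

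On an unsatisfiable instance, we will show that a low-rank matrix cannot single out one block at most vertices. Normalizing the blocks is then of almost no help to it, and its values fluctuate as they would on Gaussian vectors.

\section{The Price of Bounded Distortion}\label{sec:price}

For large $q$, Corollary~\ref{cor:alg} returns a matrix of rank below $q$. Without a distortion bound, one could restore rank $q$ for free by adding tiny eigenvalues. With a distortion bound this has a definite price.

\begin{theorem}\label{thm:price}
Fix $\delta\in(0,1)$ and a finite $K\ge1$. If $q\ge C_\delta\ln m$, a $(2+\delta)$-approximate solution of \eqref{eq:p} of rank exactly $q$ can be found in randomized polynomial time. For every polynomial-time computable $q=q(m)\le m$ tending to infinity, finding a $(2-\delta)$-approximate solution of rank exactly $q$ is hard.
\end{theorem}

\section{Conclusions}

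Low-rank BDML can be approximated at the rates of random projection with its distortion constraint intact, and no efficient algorithm improves on those rates unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The leading constant is sharp for small rank, for exact large rank, and at all ranks $m^{o(1)}$ when the distortion and trace are unconstrained. For finite $K$ and $q=\Omega(\ln m)$, with smaller rank allowed, we have determined the logarithm of the threshold only up to a constant factor. Finding that factor and derandomizing the reduction remain open.

\section{Appendix}

The standard facts (F1)--(F5) used below are listed in Sect.~\ref{sec:facts}.

\subsection{Proofs in Section~\ref{sec:model}}

\begin{proof}[\textbf{Proof of Proposition~\ref{pro:relax}}]
For the first claim, let $P$ be the projector onto the range of $M$, multiplied by the smallest nonzero eigenvalue of $M$. For the second, put $\alpha=\Tr(P)/q$. The matrix $A^\top A=P_0^{-1/2}MP_0^{-1/2}$ lies between $\alpha I$ and $\alpha KI$. The nonzero eigenvalues of $A\Pi A^\top$ are the eigenvalues of $A^\top A$ compressed to the range of $\Pi$, so they lie in $[\alpha,\alpha K]$.
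\end{proof}

\subsection{Proofs in Section~\ref{sec:round}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:one}}]
By (F3), $\E\|P_0^{1/2}\Gamma\|\le2\sqrt q$. By (F1), this norm exceeds $4\sqrt q$ with probability at most $e^{-2}$. Otherwise the singular values of $Z$ lie in $[1/2,3/2]$, so
\[
\tfrac49ZZ^\top\preceq\Pi\preceq4ZZ^\top .
\]

Since $0\preceq P_0\preceq I$ and $\Tr(P_0)=q$, Ky Fan's principle gives $B\bullet UU^\top\le B\bullet P_0\le2$. Thus $\E\,B\bullet ZZ^\top\le2+2/64<3$, and $B\bullet ZZ^\top\le12$ with probability at least $3/4$. On these two events $B\bullet\Pi\le48$, which gives the bounds on the objective and the trace.

Let $y=A^\top v_i$, and assume $y^\top P_0y=v_i^\top Mv_i>0$. The vector $Z^\top y$ is Gaussian with covariance $s^2I_q$, where $s^2=v_i^\top Mv_i/(64q)$. Its density is at most $(2\pi s^2)^{-q/2}$, and the unit ball of $\R^q$ has volume at most $(2\pi e/q)^{q/2}$. Hence
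\[
\Pr\big(|Z^\top y|^2\le\gamma qs^2\big)\le(e\gamma)^{q/2}.
\]
Take $\gamma=(4m)^{-2/q}/e\ge m^{-2/q}/(16e)$. With probability at least $3/4$, none of these $m$ events occurs. Then $y^\top\Pi y\ge\gamma\,v_i^\top Mv_i/144$ for all $i$. The total failure probability is at most $e^{-2}+1/2<2/3$, and Proposition~\ref{pro:relax} gives the rank and the distortion.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:two}}]
Constants in this proof depend only on $\eta$. Proposition~\ref{pro:relax} gives the first claim. After replacing $B$ by $A^\top BA$, we must compare $B\bullet\Pi$ with $B\bullet P_1$. Since $r\ge q/3$, we may assume that $\epsilon^2r$ exceeds a large constant.

Choose a basis with $P_1=\mathrm{diag}(p_i)$ and $S=\mathrm{diag}(s_i)$. Then $\sum_ip_i=r$, $p_i\le1-\eta$ and $p_i\le s_i\le p_i/\eta$. Let $\xi_i^\top$ be the rows of $\Gamma$, and put
\[
W=Z^\top Z,\qquad W_i=W-s_i\xi_i\xi_i^\top/r,\qquad\text{so that}\quad\Pi=ZW^{-1}Z^\top .
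\]

\emph{Step 1: conditioning.} Fix $i$, and let
\[
Y=\{y:\ y_i=0,\ |y|^2\le(1-\eta/2)r,\ y^\top S^{-1}y\le2r\}.
\]
For a unit vector $x$ and $y\in Y$, Cauchy--Schwarz gives $y^\top\Gamma x\le r\sqrt{2x^\top W_ix}$. Let $g,g'$ be independent standard Gaussian vectors as in (F4). Let $y$ be $P_1g$ with coordinate $i$ set to zero. We have $\E|y|^2\le(1-\eta)r$, $\E\,y^\top S^{-1}y\le r$ and $\E\,g^\top y\ge r-1$. By (F2), with probability at least $1-Ce^{-cr}$,
\[
y\in Y,\qquad g^\top y\ge(1-\eta/16)r,\qquad|g'|\le(1+\eta/16)\sqrt r .
\]
In that case $g^\top y-|y||g'|\ge\eta r/8$. So (F4) gives $\min_{|x|=1}\max_{y\in Y}y^\top\Gamma x\ge\eta r/9$ with probability at least $1-Ce^{-cr}$.

Also $\|Z\|\le3/\sqrt\eta$ with probability at least $1-e^{-r/2}$, by (F3) and (F1). Put $b=\eta^2/162$. Since $W\succeq W_i$, each of the events
\[
\Omega_i=\{W_i\succeq bI\},\qquad\Omega=\{bI\preceq W\preceq I/b\}
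\]
has probability at least $1-Ce^{-cr}$.

\emph{Step 2: the mean.} Let $\phi_i(x)=s_ix/(1+s_ix)$. This function is $s_i$-Lipschitz on $[0,\infty)$, and $\phi_i(1)=p_i$. Put $\bar x=\Tr(W^{-1})/r$. On $\Omega_i$, the Sherman--Morrison formula gives
\[
\Pi_{ii}=\phi_i(\xi_i^\top W_i^{-1}\xi_i/r),\qquad0\le\Tr(W_i^{-1})-\Tr(W^{-1})\le1/b .
\]
Given $W_i\succeq bI$, the argument of $\phi_i$ has mean $\Tr(W_i^{-1})/r$ and variance at most $2/(b^2r)$. On $\Omega\setminus\Omega_i$ we have $|\Pi_{ii}-\phi_i(\bar x)|\le(s_i/b)(1+|\xi_i|^2/r)$, and $\xi_i$ is independent of $\Omega_i$. Therefore
\begin{equation}\label{eq:diag}
\E\big[1_\Omega\,|\Pi_{ii}-\phi_i(\bar x)|\big]\le Cs_i/\sqrt r .
\end{equation}

Now $\sum_i\Pi_{ii}=r=\sum_i\phi_i(1)$, and $\sum_i\phi_i$ has derivative at least $cr$ on $[0,1/b]$. Summing \eqref{eq:diag} thus gives $\E[1_\Omega|\bar x-1|]\le C/\sqrt r$. Using \eqref{eq:diag} again, $|\E[1_\Omega\Pi_{ii}]-p_i|\le Cp_i/\sqrt r$. Changing the sign of a row of $\Gamma$ preserves $\Omega$, so $\E[1_\Omega\Pi]$ is diagonal. Hence
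\begin{equation}\label{eq:mean}
\big|\E[1_\Omega\,B\bullet\Pi]-B\bullet P_1\big|\le C\,(B\bullet P_1)/\sqrt r .
\end{equation}

\emph{Step 3: concentration.} Normalize $B\bullet S=1$, so that $\eta\le B\bullet P_1\le1$. The function $\|B^{1/2}Z\|_F$ of $\Gamma$ is $r^{-1/2}$-Lipschitz and has mean square $1$. So $\Omega'=\Omega\cap\{\|B^{1/2}Z\|_F\le2\}$ has probability at least $1-Ce^{-cr}$. For two matrices $\Gamma,\Gamma'\in\Omega'$,
\[
\|W^{-1/2}-W'^{-1/2}\|\le C\|W-W'\|\le C\|\Gamma-\Gamma'\|_F/\sqrt r .
\]
It follows that $B\bullet\Pi=\|B^{1/2}ZW^{-1/2}\|_F^2$ is at most $4/b$ and $C/\sqrt r$-Lipschitz on $\Omega'$. Extend it to a function $f$ of all $\Gamma$, with values in $[0,4/b]$ and the same Lipschitz constant.

On $\Omega$ we have $B\bullet\Pi\le\|B^{1/2}Z\|_F^2/b$, whose second moment is bounded. By Cauchy--Schwarz, $|\E f-\E[1_\Omega B\bullet\Pi]|\le Ce^{-cr}$. The theorem follows from \eqref{eq:mean} and (F1) applied to $f$.
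\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:alg}}]
Solve the relaxation, whose value is at most the optimum. For (a), if $\epsilon_0$ is below a small universal constant, apply Theorem~\ref{thm:two} with $\eta=1/2$ and $\epsilon=O(\epsilon_0)$ to $G$, $I$ and all $v_iv_i^\top$. Dividing the output by $1+\epsilon$ gives ratio $(1+\epsilon)/(1-\epsilon)$. Otherwise apply Theorem~\ref{thm:one}. The comparison with $\rho$ follows from \eqref{eq:rho}. For (b), apply Theorem~\ref{thm:two} to $G$, $I$ and all $v_iv_i^\top$ and $v_i'v_i'^\top$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:hard}}

We take $m$ large in terms of all fixed parameters. For a PSD matrix $H$ on $\R^{Lr}$ with diagonal blocks $H_{ii}$, put $w_i(H)=\Tr(H_{ii})/r$ and $w(H)=\sum_iw_i(H)$. For a PSD matrix $M$ on the data space, put
\[
M_u=\iota_u^\top JMJ\iota_u,\qquad\bar w(M)=\frac1{|V|}\sum_uw(M_u)\le\frac{\Tr(M)}R .
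\]
The values of $M$ on \eqref{eq:instance} are the numbers $a^\top M_ua$, and $\mathrm{rank}(M_u)\le\mathrm{rank}(M)$.

The sets $\{a:a^\top Ha\le s\}$, over all symmetric $H$ and real $s$, have VC dimension at most $(Lr)^2+1=m^{o(1)}$. Also $|\mathcal A|\ge m^{1-\delta/8}/2$. By (F5), with probability at least $0.9$:
\begin{equation}\label{eq:net}
\text{$\mathcal A$ meets every such set whose probability under the test is at least $m^{-1+\delta/4}$.}
\end{equation}
We assume \eqref{eq:net} from now on.

For a reduction with finite precision, round the points of $\mathcal A$ to accuracy $m^{-C}$ before applying the rational matrix $J$. Use rational points of the spheres for the first test, and round away from zero for the second. Each value changes by at most $m^{-C+O(1)}w(M_u)$, which is absorbed by starting from a smaller $\delta$.

We use the following form of Markov's inequality. If $0\le X\le X_0$ and $s>0$, then
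\begin{equation}\label{eq:markov}
\Pr(X\le\E X+s)\ge\frac{s}{X_0+s},\qquad\Pr(X\ge\E X-s)\ge\frac{s}{X_0+s}.
\end{equation}
For the first test, $X=a^\top Ha$ has mean $w(H)$ and is at most $Lr\,w(H)$.

The proof of Theorem~\ref{thm:hard} needs four lemmas. The first is a vector-valued form of the decoding argument in \cite{grsw,brs}.

\begin{lemma}[\textbf{No Heavy Labels}]\label{lem:decode}
For every $\tau\in(0,1)$ there are $\zeta,\sigma>0$ with the following property. If the instance is unsatisfiable, $M\succeq0$ and $\bar w(M)\le1$, then at most a $\tau$ fraction of the vertices have $\max_iw_i(M_u)>\tau$.
\end{lemma}

\begin{proof}
Take $\zeta=\tau^6/1024$, which fixes $t$. Then take $\sigma$ with $\sigma(32t^2/\tau^2)^2\le\tau^2/16$.

Write $JMJ=ZZ^\top$. Let $z_{u,i}$ be the block of $r$ rows of $Z$ indexed by $(u,i)$, divided by $\sqrt r$ and viewed as one vector. Then $|z_{u,i}|^2=w_i(M_u)$, and these vectors satisfy \eqref{eq:H}.

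Suppose the claim fails. Let $V'$ be the set of vertices with $\max_i|z_{u,i}|>\sqrt\tau$ and $w(M_u)\le2/\tau$. It contains at least a $\tau/2$ fraction of $V$, so it induces at least a $\tau^2/8$ fraction of the edges. For $u\in V'$ define
\[
A_u=\{i:|z_{u,i}|\ge\sqrt\tau/2\},\qquad B_u=\{i:|z_{u,i}|\ge\sqrt\tau/(4t)\}.
\]
Then $1\le|A_u|\le8/\tau^2$ and $|B_u|\le32t^2/\tau^2$. By smoothness and regularity, at least a $\tau^2/16$ fraction of all edges lie inside $V'$ and have $\pi_{e,u}$ injective on $B_u$ at both endpoints.

Take such an edge $e=\{u,u'\}$, a label $i$ with $|z_{u,i}|>\sqrt\tau$, and $j=\pi_{e,u}(i)$. The other terms on the left of \eqref{eq:H} have total norm at most $\sqrt\tau/4$. So both sides have norm at least $3\sqrt\tau/4$. On the right, at most one label lies in $B_{u'}$, and the others contribute at most $\sqrt\tau/4$. Hence some $i'\in A_{u'}$ has $\pi_{e,u'}(i')=j$.

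Choosing each label uniformly from $A_u$ now satisfies, in expectation, at least a $(\tau^2/16)(\tau^2/8)^2=\zeta$ fraction of the edges. This is a contradiction.
\end{proof}

The next lemma rescales $g$ along a subspace. If the subspace is spread over many blocks, the rescaling survives the normalization in $a(g)$.

\begin{lemma}[\textbf{Change of Measure}]\label{lem:tilt}
Let $r\ge7$, $0<\gamma_0\le1$ and $\gamma\in[\gamma_0,1/\gamma_0]$. Let $F$ be a rank-$k$ projector on $\R^{Lr}$, and put
\[
\Q=\mathcal N\big(0,(I+(\gamma-1)F)/r\big),\qquad D=|\gamma-1|\Big(\sum_iw_i(F)^2\Big)^{1/2}+\sqrt{L/r}.
\]
\begin{enumerate}
\item[(a)] If $D\le1$, then for every $H\succeq0$, with $C$ depending only on $\gamma_0$,
\[
\big|\E_\Q\,a(g)^\top Ha(g)-\E_\Q\,g^\top Hg\big|\le CD\,w(H).
\]
\item[(b)] If an event has $\Q$-probability at least $p$, and $x=\ln(4/p)$, then its probability under $\mathcal N(0,I/r)$ is at least
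\[
\frac p2\exp\big(-k\,h(\gamma)-|\gamma-1|(\sqrt{kx}+x)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $H=ZZ^\top$, with row blocks $Z_i$. Then
\[
Z^\top(g-a(g))=\sum_i(|g_i|-1)\,|g_i|^{-1}Z_i^\top g_i .
\]
Under $\Q$, the covariance of $g_i$ lies between $\gamma_0I/r$ and $I/(\gamma_0r)$, and $\E|g_i|^2=1+(\gamma-1)w_i(F)$. By (F2), in the norm of $L^6(\Q)$,
\[
\big\||g_i|-1\big\|_6\le\big\||g_i|^2-1\big\|_6\le|\gamma-1|w_i(F)+C/\sqrt r,\qquad\|Z_i^\top g_i\|_6\le C\sqrt{w_i(H)} .
\]
Moreover $\E|g_i|^{-6}\le\gamma_0^{-3}r^3/((r-2)(r-4)(r-6))\le C$. H\"older's inequality for each term, followed by Cauchy--Schwarz over $i$, gives $\|Z^\top(g-a(g))\|_2\le CD\sqrt{w(H)}$. Since $\|Z^\top g\|_2^2\le w(H)/\gamma_0$ and $D\le1$, part (a) follows.

(b) Under $\Q$, the variable $\chi=r|Fg|^2/\gamma$ is chi-square with $k$ degrees of freedom. The density of $\mathcal N(0,I/r)$ with respect to $\Q$ is
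\[
\gamma^{k/2}e^{-(\gamma-1)\chi/2}=\exp\big(-k\,h(\gamma)-(\gamma-1)(\chi-k)/2\big).
\]
By (F2), $|\chi-k|\le2\sqrt{kx}+2x$ outside a set of $\Q$-probability $p/2$. Integrate the density over the rest of the event.
\end{proof}

\begin{lemma}[\textbf{Large Rank}]\label{lem:large}
For every $\beta\in(0,1)$ there is $\tau_1>0$, depending only on $\beta$ and $\delta$, with the following property. Let $q\ge\beta\ln m$ and $\beta q\le r\le q$, and use the first test. If $H\succeq0$ has rank at most $q$ and $\max_iw_i(H)\le\tau_1w(H)$, then there are $a,a'\in\mathcal A$ with
\[
a^\top Ha\le\gamma_-^{1-3\delta/4}\,w(H),\qquad a'^\top Ha'\ge\gamma_+^{1-3\delta/4}\,w(H).
\]
\end{lemma}

\begin{proof}
Normalize $w(H)=1$. Since $\epsilon_0\le\beta^{-1/2}$, both $\gamma_\pm$ lie in an interval $[\gamma_0,1/\gamma_0]$ and satisfy $c\epsilon_0\le|\ln\gamma_\pm|\le C\epsilon_0$, with constants depending only on $\beta$. So there is $\theta=\theta(\beta,\delta)>0$ with
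\[
\gamma_-^{1-\delta/2}+2\theta\epsilon_0\le\gamma_-^{1-3\delta/4},\qquad\gamma_+^{1-\delta/2}-2\theta\epsilon_0\ge\gamma_+^{1-3\delta/4}.
\]
Let $\gamma$ be either of $\gamma_\pm^{1-\delta/2}$. For a small $\eta>0$, let $F$ project onto the eigenvectors of $H$ with eigenvalue at least $\eta\beta$. Its rank is at most $q$, and the other eigenvalues sum to at most $q\eta\beta\le\eta r$. With $\Q$ as in Lemma~\ref{lem:tilt},
\[
\E_\Q\,g^\top Hg=1+(\gamma-1)\Tr(FH)/r
\]
is therefore within $\eta|\gamma-1|$ of $\gamma$.

Since $F\preceq H/(\eta\beta)$, we have $\sum_iw_i(F)^2\le\tau_1/(\eta\beta)^2$. Also $|\gamma-1|\le C\epsilon_0$, and $\sqrt{L/r}\le\epsilon_0\sqrt{L/(\beta\ln m)}=o(\epsilon_0)$. Choose $\eta$ and then $\tau_1$ small, independently of $L$. Lemma~\ref{lem:tilt}(a) shows that $X=a(g)^\top Ha(g)$ has $|\E_\Q X-\gamma|\le\theta\epsilon_0$.

By \eqref{eq:markov}, each of the events $X\le\gamma+2\theta\epsilon_0$ and $X\ge\gamma-2\theta\epsilon_0$ has $\Q$-probability at least $\theta\epsilon_0/(Lr+\theta\epsilon_0)=m^{-o(1)}$. Apply Lemma~\ref{lem:tilt}(b). We have $x=o(\ln m)$ and $|\gamma-1|\sqrt q=O(\sqrt{\ln m})$, while $q\,h(\gamma)\le(1-\delta/2)\ln m$ by \eqref{eq:convex}. So each event has probability at least $m^{-1+\delta/2-o(1)}$ under the test, and \eqref{eq:net} applies.
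\end{proof}

For small rank we must make the value very small, so tiny eigenvalues of $M_u$ cannot be ignored. We therefore decode from the range of $M_u$.

\begin{lemma}[\textbf{Small Rank}]\label{lem:small}
There is $\beta_0=\beta_0(\delta)>0$ with the following property. Take an unsatisfiable instance with $\zeta=\sigma=1/2$, let $r=q\le\beta_0\ln m$, and use the second test. Then every PSD matrix $M$ of rank at most $q$ with $\bar w(M)\le1$ has a value below $\gamma_-^{1-\delta}$.
\end{lemma}

\begin{proof}
Here $L$ is an absolute constant. Put $c_1=1/(100L)$, and let $F_u$ project onto the range of $M_u$. Call $u$ \emph{decodable} if $w_i(F_u)>1-c_1$ for some label $i=\ell(u)$.

\emph{Step 1: $\ell$ satisfies every edge $e=\{u,u'\}$ between decodable vertices.} Let $\Phi_u:\R^{Lq}\to\R^{L'q}$ add up the blocks that have the same image under $\pi_{e,u}$. Its norm is at most $\sqrt L$. Write $JMJ=ZZ^\top$, where $Z$ has $q$ columns. By \eqref{eq:H}, $\Phi_u\iota_u^\top Z=\Phi_{u'}\iota_{u'}^\top Z$. Thus $\Phi_u$ and $\Phi_{u'}$ map the ranges of $F_u$ and $F_{u'}$ onto one space $Y$, of dimension at most $q$.

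The range of $F_u$ has dimension more than $(1-c_1)q$. On it, the quadratic form $\sum_{i\ne\ell(u)}|y_i|^2$ has trace less than $c_1q$, so fewer than $q/3$ of its eigenvalues exceed $3c_1$. Hence the form is at most $3c_1|y|^2$ on a subspace of dimension more than $q/2$.

For a unit vector $y$ in this subspace, $\Phi_uy$ equals $y_{\ell(u)}$ placed in block $\pi_{e,u}(\ell(u))$, plus an error of norm at most $\sqrt{3c_1L}<0.18$. Also $|y_{\ell(u)}|>0.98$. So $Y$ has a subspace of dimension more than $q/2$ in which every nonzero vector has more than half of its squared norm in that block. The same holds for $u'$. The two subspaces share a nonzero vector, so the two blocks coincide and $e$ is satisfied.

Every labeling satisfies less than half of the edges of a regular graph. So more than a quarter of the vertices are not decodable, and one of them has $w(M_u)\le4$. Fix this $u$.

\emph{Step 2: a small value at $u$.} Let $g'=(I-F_u)g$. Then $\E|g_i'|^2=1-w_i(F_u)\ge c_1$ for all $i$. A nonzero PSD quadratic form $X$ in centered Gaussians satisfies $\E e^{-\lambda X}\le(1+2\lambda\E X)^{-1/2}$, and hence $\Pr(X\le s\E X)\le\sqrt{es}$. With $c_2=c_1/(4eL^2)$, it follows that $\min_i|g_i'|^2\ge c_2$ with probability at least $1/2$.

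Put $\gamma=20\,m^{-(2-\delta/2)/q}$, which is at most $c_2/4$ if $\beta_0$ is small. Consider the coordinates of $F_ug$ in an orthonormal eigenbasis of the range of $M_u$. They are independent of $g'$. With probability at least $(\gamma/5)^{q/2}\ge2m^{-1+\delta/4}$, all of them have square at most $\gamma/q$. In that case $|F_ug|^2\le\gamma$ and $g^\top M_ug\le4\gamma$.

When both events hold, $\min_i|g_i|^2\ge c_2/4$, and so $\tilde a(g)^\top M_u\tilde a(g)\le16\gamma/c_2$. By \eqref{eq:net}, some point of $\mathcal A$ has such a value. For small $\beta_0$, \eqref{eq:rho} gives
\[
16\gamma/c_2<e^{-1}m^{-(2-2\delta)/q}\le\gamma_-^{1-\delta}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}}]
Let $\beta=\min\{\beta_0,\delta\}$, and take $\tau_1$ and $\gamma_0$ from Lemma~\ref{lem:large} and its proof. Put $\tau=\min\{\delta/10,\ \tau_1\gamma_0^2/4\}$.

From a SAT formula, construct the Label Cover instance of Lemma~\ref{lem:small} and that of Lemma~\ref{lem:decode}. Choose a polynomially bounded $m$ with $m\ge|V|^{8/\delta}$ for both. If $q(m)<\beta\ln m$, use the former instance with the second test and $r=q$. Otherwise use the latter with the first test and the prescribed rank $r$. The \textsc{Yes} case was proved in Sect.~\ref{sec:reduction}, and Lemma~\ref{lem:small} gives the \textsc{No} case for small rank.

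Now let $q\ge\beta\ln m$, and let $M$ have rank at most $q$ and $\bar w(M)\le1$. Call $u$ \emph{light} if $\max_iw_i(M_u)\le\tau$. By Lemma~\ref{lem:decode}, at least a $1-\tau$ fraction of the vertices are light.

Suppose that every value of $M$ is at least $\gamma_-^{1-\delta}$, and put $\lambda=\ln\rho$. By \eqref{eq:markov} and \eqref{eq:net}, every vertex has a value at most $\rho\,w(M_u)$. Hence
\[
w(M_u)\ge\rho^{-2}\ge\max\{1-2\lambda,\ \gamma_0^2\}\qquad\text{for all }u.
\]
So Lemma~\ref{lem:large} applies at each light vertex, where it gives $w(M_u)\ge\rho^{\delta/4}\ge1+\delta\lambda/4$. Averaging,
\[
\bar w(M)\ge1+(1-\tau)\delta\lambda/4-2\tau\lambda>1,
\]
a contradiction.

Finally, suppose that a PSD matrix $M$ of rank at most $q$ has all its values in $[s,s\Delta^{1-\delta}]$ with $s>0$. Rescale so that $\bar w(M)=1$. By \eqref{eq:markov} and \eqref{eq:net}, each vertex has a value at most $2w(M_u)$ and a value at least $w(M_u)/2$. Thus every $w(M_u)$ lies in $[s/2,2s\Delta]$, and so is at least $1/(4\Delta)\ge\gamma_0^2/4$. At a light vertex, Lemma~\ref{lem:large} now gives two values with ratio at least $\Delta^{1-3\delta/4}$, again a contradiction.
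\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:hard}}]
In each part, we run the supposed algorithm on an instance from Theorem~\ref{thm:hard} and check its output.

(a) Take $G=I$ and $\mu=1$. A \textsc{Yes} instance is feasible for every $K\ge1$. In a \textsc{No} instance, no matrix has the required rank, trace and margin.

(b) Take $\delta=1/2$, so that $\Delta^{1-\delta}\ge1+\epsilon_0$ by \eqref{eq:rho}. Use the triplets $(v,v')=(\sqrt{1+\epsilon_0}\,v_j,\,v_i)$ for all $i,j$. The promise holds in the \textsc{Yes} case. A solution has all its values positive and within a factor $1+\epsilon_0$ of each other, which is impossible in the \textsc{No} case.

(c) Use the reduction with $\delta/2$ in place of $\delta$. By semidefinite programming, look for $M_0\succ0$ with $\Tr(M_0)\le2R$ and $|v_i^\top M_0v_i-1|\le m^{-2}$ for all $i$. In the \textsc{Yes} case, $M^\star$ plus a small multiple of $I$ is strictly feasible, so we may answer \textsc{No} if the search fails.

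Put $y_i=M_0^{1/2}v_i$. Linear maps $T$ into $\R^k$ correspond to PSD matrices $M=M_0^{1/2}T^\top TM_0^{1/2}$ of rank at most $k$, with $|Ty_i|^2=v_i^\top Mv_i$. In the \textsc{Yes} case, $M^\star$ gives distortion $1+O(m^{-2})$. In the \textsc{No} case, every map into $\R^q$ has distortion at least $(1-O(m^{-2}))\Delta^{1-\delta/2}>\Delta^{1-\delta}$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:price}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:price}}]
\emph{The algorithm.} Solve the relaxation and run Alg.~\ref{alg:two} with a small constant $\eta$. For $q\ge C_\eta\ln m$, with probability at least $1/2$, the objective, the trace and all margins are preserved within factors $1\pm\eta$. The nonzero eigenvalues of $\hM$ lie in $[\alpha',K\alpha']$, where $\alpha'=\Tr(P)/r$.

Let $U$ be an orthonormal frame for the $q$ smallest eigenvalues of $G$. Its span contains a $(q-r)$-dimensional subspace orthogonal to the range of $\hM$. Let $\Pi'$ project onto this subspace. Then $\hM+\alpha'\Pi'$ has rank $q$ and distortion at most $K$, and its margins are at least those of $\hM$. By Ky Fan's principle,
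\[
\alpha'\,G\bullet\Pi'\le\alpha'\,G\bullet UU^\top\le\alpha'\,G\bullet P_0\le(q/r)\,G\bullet M .
\]
Likewise $\alpha'\Tr(\Pi')\le(q/r)\Tr(M)$. Dividing by $1+\eta+q/r$ gives ratio $(1+\eta+q/r)/(1-\eta)$, which is at most $2+\delta$ for small $\eta$.

\emph{The reduction.} Let $\eta=\delta/7$. Choose $\tau\le\eta$ small in terms of $\eta$, take the instance of Lemma~\ref{lem:decode}, and choose a constant $r$ large in terms of $\eta$ and $L$. Build \eqref{eq:instance} with the first test, and call its data space the \emph{core}.

Append $q-r\ge1$ new coordinates. Replace one repeated constraint vector by $v_0=e/\sqrt{K|V|}$, where $e$ is a new coordinate vector. Let $\mu=1$, and let $G$ equal $I/(r|V|)$ on the core and zero elsewhere. In the satisfiable case, $K|V|\,I_{q-r}\oplus M^\star$ is feasible with objective $1$, if we use its trace as the trace bound.

It remains to show that, in the unsatisfiable case, every $M$ of rank $q$ with $\kappa(M)\le K$ and all values at least $1$ has $G\bullet M>2-\delta$.

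The constraint $v_0$ forces an eigenvalue of at least $K|V|$. So all nonzero eigenvalues are at least $|V|$. The range of $M$ meets the core in dimension at least $r$. Hence the core block of $M$ equals $N+T$, where $N$ is $|V|$ times a rank-$r$ projector and $T\succeq0$. In particular,
\[
\bar w(N)\le1,\qquad G\bullet M\ge1+\bar w(T).
\]
By Lemma~\ref{lem:decode} and Markov's inequality, at least a $1-2\eta$ fraction of the vertices satisfy $\max_iw_i(N_u)\le\tau$ and $w(N_u)\le1/\eta$. We claim that each of them has $w(T_u)>1-4\eta$.

Suppose not, and put $H=N_u+T_u$, so that $w(H)\le2/\eta$. Apply Lemma~\ref{lem:tilt} with $\gamma=\gamma_0=\eta^2$, where $F$ projects onto the eigenvectors of $N_u$ with eigenvalue at least $\eta$. Since $N_u$ has rank at most $r$ and $\Q$ has covariance at most $I/r$,
\[
\E_\Q\,g^\top Hg\le\gamma\,w(N_u)+\eta+w(T_u)\le1-2\eta .
\]
From $F\preceq N_u/\eta$ we get $D\le\sqrt{\tau/\eta^3}+\sqrt{L/r}$. By the choice of $\tau$ and $r$, part (a) gives $\E_\Q\,a(g)^\top Ha(g)\le1-\eta$. So the event $a(g)^\top Ha(g)\le1-\eta/2$ has $\Q$-probability at least $\eta/2$. By part (b), its probability under the test is at least a positive constant. Then \eqref{eq:net} yields a value below $1$, a contradiction.

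This proves the claim, and therefore $G\bullet M\ge1+(1-2\eta)(1-4\eta)>2-\delta$.
\end{proof}

\section{Standard Probabilistic Facts}\label{sec:facts}

Below, $g,g'$ are independent standard Gaussian vectors and $\Gamma$ is a Gaussian matrix with $k$ columns.

\begin{enumerate}
\item[(F1)] \cite{blm} If $f$ is $\ell$-Lipschitz, each tail of $f(g)-\E f(g)$ beyond $s$ has probability at most $e^{-s^2/(2\ell^2)}$.
\item[(F2)] \cite{lm} For $b_i\ge0$, $X=\sum_ib_i(g_i^2-1)$ and $x>0$,
\[
\Pr\big(|X|>2|b|\sqrt x+2x\max_ib_i\big)\le2e^{-x}.
\]
In particular, $(\E|X|^6)^{1/6}\le C|b|$.
\item[(F3)] \cite{gordon} For every matrix $B$, $\E\|B\Gamma\|\le\|B\|_F+\sqrt k\,\|B\|$.
\item[(F4)] \cite{gordon,toh} For a compact set $Y$ and real $s$, with $g'\in\R^k$,
\[
\Pr\Big(\min_{|x|=1}\max_{y\in Y}y^\top\Gamma x<s\Big)\le2\Pr\Big(\max_{y\in Y}\big(g^\top y-|y||g'|\big)\le s\Big).
\]
\item[(F5)] \cite{hw} For a class of VC dimension at most $n$ and $0<p\le1/2$, an independent sample of size $C(n/p)\ln(n/p)$ meets every set in the class of probability at least $p$, with probability at least $0.9$.
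\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{brs} J. Bri\"et, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing} 13, 2017.
\bibitem{bgk} M. Burr, S. Gao, F. Knoll. Optimal bounds for Johnson--Lindenstrauss transformations. \emph{JMLR} 19, 2018.
\bibitem{ch} D. Chawin, I. Haviv. New hardness results for low-rank matrix completion. \emph{MFCS}, 2025.
\bibitem{cwp} R. Cory-Wright, J. Pauphilet. Improved approximation algorithms for orthogonally constrained problems using semidefinite optimization. Preprint, 2025.
\bibitem{dllm} M. Derezi\'nski, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. \emph{NeurIPS}, 2020.
\bibitem{dr} M. Derezi\'nski, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. \emph{SIAM J. Math. Data Sci.} 6, 2024.
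\bibitem{gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.
\bibitem{ghi} E. Grant, C. Hegde, P. Indyk. Nearly optimal linear embeddings into very low dimensions. \emph{GlobalSIP}, 2013.
\bibitem{grsw} V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms} 12, 2016.
\bibitem{hw} D. Haussler, E. Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
\bibitem{numax} C. Hegde, A. Sankaranarayanan, W. Yin, R. Baraniuk. NuMax: A convex approach for learning near-isometric linear embeddings. \emph{IEEE Trans. Signal Process.} 63, 2015.
\bibitem{hu} E. Hu. When is a low-rank metric update globally optimal? arXiv:2611.41457, 2026.
\bibitem{jain} V. Jain. The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782, 2026.
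\bibitem{jl} W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
\bibitem{fhp} Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, O. Weinstein. Unsupervised SVMs: On the complexity of the furthest hyperplane problem. \emph{COLT}, 2012.
\bibitem{ln} K. G. Larsen, J. Nelson. The Johnson--Lindenstrauss lemma is optimal for linear dimensionality reduction. \emph{ICALP}, 2016.
\bibitem{lm} B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.
\bibitem{liao} R. Liao, J. Shi, Z. Ma, J. Zhu, J. Jia. Bounded-distortion metric learning. arXiv:1505.02377, 2015.
\bibitem{luo} Z.-Q. Luo, N. Sidiropoulos, P. Tseng, S. Zhang. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. \emph{SIAM J. Optim.} 18, 2007.
\bibitem{ms} J. Matou\v{s}ek, A. Sidiropoulos. Inapproximability for metric embeddings into $\R^d$. \emph{Trans. Amer. Math. Soc.} 362, 2010.
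\bibitem{syz} A. M.-C. So, Y. Ye, J. Zhang. A unified theorem on SDP rank reduction. \emph{Math. Oper. Res.} 33, 2008.
\bibitem{fair} U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. \emph{NeurIPS}, 2019.
\bibitem{toh} C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{lmnn} K. Weinberger, L. Saul. Distance metric learning for large margin nearest neighbor classification. \emph{JMLR} 10, 2009.
\bibitem{xing} E. Xing, A. Ng, M. Jordan, S. Russell. Distance metric learning, with application to clustering with side-information. \emph{NIPS}, 2002.
\end{thebibliography}

\end{document}
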